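\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Risk}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{^{\top}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Optimal pooling of identification functionals\\ under centered heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several identification functionals evaluated on one sample give dependent estimators of a causal effect. Garc\'ia Meixide and R\'ios Insua showed that an empirical Bayes average of them is consistent when the identification biases are independent and centered. We determine how accurately the effect can be estimated in this regime when neither the size of the biases nor the covariance of the estimators is known. We give an explicit risk curve, indexed by the heterogeneity, and an estimator that attains it for every covariance matrix and any number of functionals. No estimator does better at any level of heterogeneity without doing worse under exact identifiability, even if it knows the covariance up to a rotation of the contrasts. The bounds are nonasymptotic, and they match up to constant factors in the risk and in the sample size and an exponentially small term. In the simulation design of the original paper, with $J\gg n$ functionals and $n$ observations, the error falls from $n^{-1/2}$ to $J^{-1/2}$.
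\end{abstract}

\section{Introduction}

A trial that borrows external controls can be analyzed in many ways. Each choice of comparison cohort and adjustment method gives a functional of the observed distribution, which equals the treatment effect if its own assumptions hold. The resulting estimates differ for two reasons. Their sampling errors are strongly dependent, since they share patients. Their targets also differ, since some assumptions fail. A good combination uses the dependence to cancel sampling error, but the signed weights that do so amplify the identification biases. The analyst has to strike this balance without knowing the covariance or the size of the biases.

Our starting point is the framework of \citet{GR}, written at the level of observations. For $i=1,\dots,n$, let $Z_i\in\mathbb R^J$ collect the uncentered influence values of $J$ functionals, so that the coordinates of $\bar Z$ are the $J$ estimators. We suppose that
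\begin{equation}\label{eq:model}
Z_i=M\theta+\varepsilon+D_i,\qquad \psi^*=\theta_1,
\end{equation}
where $\psi^*$ is the causal effect, $\varepsilon$ is the vector of identification biases, and the $D_i$ are i.i.d.\ with mean zero and covariance $\Omega$. The known $J\times p$ matrix $M$ has full column rank. The setting of \citet{GR} is $M=\one$, and general $M$ accommodates calibration functionals (Example~\ref{ex:calibration}). The vector $\varepsilon$ is common to all observations, so neither resampling nor cross validation replicates it.

The centered heterogeneity theorem of \citet{GR} states that their precision weighted estimator $\widehat\psi_{\rm EB}$ is consistent under four conditions. These are (C1) uniformly bounded variances $\Omega_{jj}$ and $\log J=o(n)$; (C2) independent mean zero $\varepsilon_j$ with $E\varepsilon_j^2\le\tau^2$; (C3) a convergent estimate of the heterogeneity; and (C4) a vanishing maximal weight. A revised version \citep[Corollary~2]{GRrev} adds a rate for bounded biases and sub-Gaussian influence functions. Its bound on the squared error is at least of order $(\log J)/n+1/J$. That version also proposes convex weights that use the covariances.

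Among related results, \citet{GW} obtain asymptotically optimal weights for many heterogeneous estimators computed on independent subsamples, and \citet{Rukhin} studies the decision theory of independent Gaussian studies. \citet{LR} bound the error of a combination of dependent estimators through the error in their estimated mean squared error matrix. For deterministic biases and Gaussian noise of known covariance, adaptation to the size of the bias can cost a logarithm \citep{Lepski,BL,AKS}, and \citet{CL} characterize this cost for convex parameter spaces. At $\tau=0$, pooling is regression on control variates \citep{PS}. In regression, rotation invariance is an established route to lower bounds \citep{WV,Dicker}, and \citet{Kim} compare spectral methods instance by instance. We claim no novelty for that boundary case. Our subject is unknown $\tau$ together with unknown covariance.

We make three contributions. \emph{First}, we replace consistency by a finite sample bound $R_d(\tau)$, with $d$ proportional to $n$. It holds for every covariance and every $J$, and it needs neither (C3) nor (C4) (Theorem~\ref{thm:upper}). \emph{Second}, we show that this bound cannot be improved, already in the Gaussian random effects model (Theorem~\ref{thm:lower}). \emph{Third}, and this is the main result, we find all the risk curves $\tau\mapsto\text{risk}$ that a single estimator can attain (Theorem~\ref{thm:main}). Table~\ref{tab:regimes} summarizes the answer. The bounds concern a new estimator, and Example~\ref{ex:factor} shows that they are false for $\widehat\psi_{\rm EB}$. Proofs are in Appendix~\ref{app:proofs} and auxiliary lemmas in Appendix~\ref{app:lemmas}.

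\begin{table}[t]
\centering
\caption{Optimal mean squared error under centered heterogeneity, with unknown covariance. Here $R$ is the risk of oracle generalized least squares, $R_d$ is defined in \eqref{eq:Rd} with $d\asymp n$, and $z=1+\log_+\{R_d(\tau)/r\}$.}
\label{tab:regimes}
\medskip
\begin{tabular}{lcc}
\toprule
Regime & One value of $\tau$ & All $\tau$ at once, with risk $r$ at $\tau=0$\\
\midrule
$J\le cn$ & $R(\tau)$ & $r+zR(\tau/\sqrt z)$\\
Any $J$ & $R_d(\tau)$ (Thms~\ref{thm:upper}, \ref{thm:lower}) & $r+zR_d(\tau/\sqrt z)$ (Thm~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

\section{The pooled estimator}\label{sec:estimator}

Fix $\kappa\ge3$ and write $D=(D_1,\dots,D_n)$. We work under two assumptions.
\begin{enumerate}
\item[(B1)] \emph{Centered heterogeneity}: given $D$, the $\varepsilon_j$ are independent, with mean zero and variance at most $\tau^2$.
\item[(B2)] \emph{Bounded kurtosis}: $E(u\T D_1)^4\le\kappa(u\T\Omega u)^2$ for all $u\in\mathbb R^J$.
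\end{enumerate}
Condition (C2) implies (B1) when the biases are independent of the sampling errors. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$, and $n\ge C$. The norm $\|\cdot\|$ is Euclidean, and $L(x)=1+\log_+x$.

Model \eqref{eq:model} is exact for linear functionals. For one step estimators with nuisances fitted on separate data, it holds given the fit, with a fixed remainder vector $\vartheta$ added to $\varepsilon$. Our upper bounds use (B1) only through $E\{(w\T\varepsilon)^2\mid D\}\le\tau^2\|w\|^2$, so they then hold with $\tau+\|\vartheta\|$ in place of $\tau$.

The unbiased weights form the set $\W=\{w:M\T w=(1,0,\dots,0)\T\}$. Let $\bar w$ be its element of smallest norm, which is $\one/J$ when $M=\one$. Let $Q$ be the orthogonal projection onto the \emph{contrasts}, that is, the vectors orthogonal to the columns of $M$. Put
\[
\Sigma=\Omega/n,\qquad V(w)=w\T\Sigma w,\qquad \bar v=V(\bar w).
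\]

The estimator has tuning parameters $r\ge0$ and $\tau_0\ge0$, not both zero. The first is a risk that the analyst accepts under exact identifiability, and the second is a lower guess for $\tau$. Let $N=\lfloor n/5\rfloor$ and $m=\lfloor N/(512\kappa)\rfloor-1$. The differences $H_l=(Z_{2l}-Z_{2l-1})/\sqrt2$, $l\le2N$, are free of $\theta$ and $\varepsilon$.

\begin{enumerate}
\item[(i)] \emph{Subspace step.} Set $\widehat\W=\bar w+\spn(QH_1,\dots,QH_m)$ and
\[
s(w)^2=\frac4{N^2}\sum_{l=N+1}^{2N}(w\T H_l)^2,\qquad
\rho^2=r+\min_{w\in\widehat\W}\{s(w)^2+\tau_0^2\|w\|^2\}.
\]
\item[(ii)] \emph{Weighting step.} For integers $j\ge0$, let $w_j$ be the element of smallest norm in $\{w\in\widehat\W:s(w)\le2^j\rho\}$. Let $j_*$ be the first $j$ with $w_j=\bar w$. Select the index $0$. Having selected $j<j_*$, select the smallest $i\le j_*$ with $\|w_i\|\le\|w_j\|/2$, or $j_*$ if there is none. Call the selected set $\mathcal J$.
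\item[(iii)] \emph{Interval step.} For $j\in\mathcal J$, let $B_j=\min(3j+4,N)$. From the numbers $w_j\T Z_i$, $4N<i\le5N$, form $B_j$ disjoint blocks of size $\lfloor N/B_j\rfloor$, and let $T_j$ be the median of the block means. Set
\[
I_j=[T_j-\lambda_j,\,T_j+\lambda_j],\qquad\lambda_j=2^j\rho\sqrt{32B_j}.
\]
\item[(iv)] \emph{Projection step.} Starting from $T_0$, move to the nearest point of $I_j$ for each $j\in\mathcal J$ in increasing order. The result is $\widehat\psi_{r,\tau_0}$.
\end{enumerate}

Step (i) is a form of Nystr\"om subsampling \citep{RCR}. Steps (ii)--(iv) start from weights that cancel nearly as much sampling error as possible, and correct the answer whenever weights less exposed to bias contradict it. This is a variant of the method of \citet{Lepski}, applied to median of means intervals; see \citet{DLLO} for a related combination of such intervals.

\section{Point consistency and its optimal rate}\label{sec:rate}

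Let $\Gamma=Q\Sigma Q$ be the covariance of the estimated contrasts. Let $\gamma_k$ be its positive eigenvalues, with orthonormal eigenvectors $e_k$. The vector $\beta=Q\Sigma\bar w$ lies in the range of $\Gamma$, and we write $\beta=\sum_k\beta_ke_k$. Generalized least squares with known $\Sigma$ and $\tau$ has risk
\[
R(\tau)=\min_{w\in\W}\{V(w)+\tau^2\|w\|^2\}=\bar v+\tau^2\|\bar w\|^2-\sum_k\frac{\beta_k^2}{\gamma_k+\tau^2}.
\]
For $d>0$ define
\[
a_k=\gamma_k(\gamma_k+\tau^2),\qquad
\mu_d(\tau)=\inf\Big\{\mu>0:\sum_k\min(1,a_k/\mu)\le d\Big\},
\]
\begin{equation}\label{eq:Rd}
R_d(\tau)=R(\tau)+\sum_k\frac{\beta_k^2}{\gamma_k+\tau^2}\,\frac{\mu_d(\tau)}{a_k+\mu_d(\tau)}
=\bar v+\tau^2\|\bar w\|^2-\sum_k\frac{\gamma_k\beta_k^2}{a_k+\mu_d(\tau)}.
\end{equation}
Thus $R_d$ keeps the oracle's gain from the $k$th contrast when $a_k\gg\mu_d$ and loses it when $a_k\ll\mu_d$. It is nondecreasing in $\tau$ and nonincreasing in $d$, and it equals $R(\tau)$ when $\rank\Gamma\le d$.

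Let $\mathcal O$ be the group of orthogonal matrices $O$ with $OM=M$. The quantities $\bar v$, $R$ and $R_d$ do not change when $\Omega$ is replaced by $O\Omega O\T$. For an estimator $T$, let
\[
\Risk(T,\tau)=\sup E(T-\psi^*)^2,
\]
where the supremum is over all $\theta$ and all laws satisfying (B1) and (B2) whose covariance is $O\Omega O\T$ for some $O\in\mathcal O$. A lower bound on $\Risk$ therefore applies to estimators that know every $\gamma_k$ and $\beta_k$, and lack only the directions $e_k$.

\begin{theorem}[Rate of consistency under centered heterogeneity]\label{thm:upper}
\leavevmode
\begin{enumerate}
\item[(i)] For every $J$, $M$, $\Omega$ and $\tau\ge\tau_0>0$,
\[
\Risk(\widehat\psi_{0,\tau_0},\tau)\le C\{L(\tau/\tau_0)\,R_{cn}(\tau)+e^{-cn}\bar v\}.
\]
\item[(ii)] Let $M=\one$ and $r_0=r+\tau_0^2/J$. If (B1) and (B2) are replaced by (C2) alone, then
\[
(\widehat\psi_{r,\tau_0}-\psi^*)^2=O_p\{r_0+\tau^2/J+\bar vL(\bar v/r_0)\}.
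\]
\end{enumerate}
\end{theorem}

Part (ii) shows that consistency is retained under the original hypotheses. Condition (C1) gives $\bar v=O(1/n)$ and $\log J=o(n)$. Hence $\widehat\psi_{0,\tau_0}$ is consistent as soon as $J\to\infty$, which (C4) implies. With $r=1/n$ the restriction on $\log J$ disappears as well. In this part a remainder vector adds only the average of its coordinates to the error.

\begin{theorem}[Lower bound in the Gaussian random effects model]\label{thm:lower}
Let $D_i\sim N(0,O\Omega O\T)$ and, independently, $\varepsilon\sim N(0,\tau^2I)$. For every $J$, $M$, $\Omega$ and $\tau\ge0$, and every estimator $T$,
\[
\sup_{\theta,\,O\in\mathcal O}E(T-\psi^*)^2\ge\tfrac1{18}R_{2n+9}(\tau).
\]
\end{theorem}

For fixed $\tau>0$ and bounded $\bar v$, uniform mean square consistency is therefore possible if $R_{cn}(\tau)\to0$, and impossible unless $R_{2n+9}(\tau)\to0$. When $J\le cn$, both bounds reduce to the oracle risk $R(\tau)$, however ill conditioned $\Omega$ is.

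\section{Adaptation to unknown heterogeneity}\label{sec:adapt}

An analyst would like one estimator that is accurate both under exact identifiability and under heterogeneity of any size. The two aims conflict, and the next theorem gives the tradeoff. For $r>0$ put
\begin{equation}\label{eq:Psi}
\Psi_d(\tau,r)=z\,R_d(\tau/\sqrt z),\qquad z=L\{R_d(\tau)/r\}.
\end{equation}
This is the risk $R_d(\tau)$ computed as if the sampling covariance were $z\Sigma$.

\begin{theorem}[Attainable risk curves]\label{thm:main}
For every $J$, $M$, $\Omega$ and $r>0$, the following hold for all $\tau\ge0$.
\begin{enumerate}
\item[(i)] The estimator $\widehat\psi_{r,0}$, which uses neither $\Omega$ nor $\tau$, satisfies
\[
\Risk(\widehat\psi_{r,0},\tau)\le C\{r+\Psi_{cn}(\tau,r)+e^{-cn}\bar v\}.
\]
\item[(ii)] If $r\ge e^{-n}\bar v$, then every estimator $T$ with $\Risk(T,0)\le r$ satisfies
\[
r+\Risk(T,\tau)\ge c\,\Psi_{50n}(\tau,r).
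\]
\end{enumerate}
\end{theorem}

One number, the risk at $\tau=0$, thus determines the best possible risk at every other $\tau$.

\begin{corollary}[A complete class up to constants]\label{cor:complete}
There is an integer $K=K(\kappa)$ with the following property. Let $T$ be any estimator based on $n$ observations, and suppose that $r=\Risk(T,0)+e^{-n}\bar v$ is positive and finite. Then $\widehat\psi_{r,0}$, computed from $Kn$ observations, has risk at most $C\{\Risk(T,\tau)+e^{-n}\bar v\}$ simultaneously for all $\tau\ge0$.
\end{corollary}

The lower bound rests on the fact that independent centered biases of variance at most $\tau^2$ can equal any prescribed vector of norm at most $\tau$ with probability $1/e$ or more. This brings the constrained risk argument of \citet{BL} and \citet{CL} into the random effects model. We combine it with a rotation that hides a large shift of the sampling error behind a small bias.

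Assumption (B1) allows the shape of the law of $\varepsilon$ to depend on $D$, and one step of the proof uses this freedom. If $\varepsilon$ is required to be independent of $D$, the proof still gives
\begin{equation}\label{eq:indep}
r+\Risk(T,\tau)\ge c\{R_{50n}(\tau)+zR(\tau/\sqrt z)\},\qquad z=L\{R_{50n}(\tau)/r\}.
\end{equation}
This is the bound of Theorem~\ref{thm:main}(ii) when $\rank\Gamma\le50n$, and it is within a factor $z$ of that bound in general.

\section{Examples}\label{sec:examples}

In the first two examples $M=\one$, the $D_i$ are Gaussian, and $d\asymp n$.

\begin{example}[The one factor design of \citealp{GR}]\label{ex:factor}
Let $\Omega=\varrho\,\sigma\sigma\T+(1-\varrho)\operatorname{diag}(\sigma_j^2)$, with $\varrho\in(0,1)$ fixed and the $\sigma_j$ evenly spaced on $[0.6,2]$. Then $\|Q\sigma\|^2\asymp J$. The weights $\bar w-(\bar w\T\sigma)Q\sigma/\|Q\sigma\|^2$ cancel the factor and have squared norm $O(1/J)$. Since also $\Omega\succeq0.36(1-\varrho)I$, we get $R(\tau)\asymp(\tau^2+1/n)/J$.

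The largest eigenvalue $\gamma_1$ is of order $J/n$ and the others are at most $4/n$. Hence
\[
\mu_d\le\frac{\sum_{k\ge2}a_k}{d-1}\lesssim\frac{J(\tau^2+1/n)}{n^2}.
\]
In the first sum of \eqref{eq:Rd}, the term $k=1$ is at most $\bar v\mu_d/\gamma_1^2\lesssim R(\tau)$. The other terms add up to at most $(4/n+\tau^2)\|w\|^2\lesssim R(\tau)$, where $w$ is the oracle weight vector. So $R_d(\tau)\asymp(\tau^2+1/n)/J$ for every $J\ge2$.

Now fix $\tau\ge\tau_0>0$, and let $J/n\to\infty$ with $\log J=o(n)$. The error of $\widehat\psi_{0,\tau_0}$ is $O_p(J^{-1/2})$. In contrast, every fixed convex combination has variance at least $0.36\varrho/n$. The weights $\widehat w_j$ of $\widehat\psi_{\rm EB}$ are proportional to $(\sigma_j^2/n+\widehat\tau^2)^{-1}$, so they are monotone in $j$ and at most $12/J$. Abel summation and Kolmogorov's inequality give
\[
\widehat\psi_{\rm EB}-\psi^*=\sqrt\varrho\,\bar F\sum_j\widehat w_j\sigma_j+O_p(J^{-1/2}),
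\]
where $\bar F\sim N(0,1/n)$ is the sample mean of the factor. This error is of exact order $n^{-1/2}$.
\end{example}

\begin{example}[Nearly equal loadings]\label{ex:weak}
Let $\Omega=I+(\one+\delta u)(\one+\delta u)\T$, where $u$ is a unit contrast and $\delta\ge1$. The eigenvalues of $n\Gamma$ are $1+\delta^2$ and, with multiplicity $J-2$, the value $1$. Also $n\beta=\delta u$. For $J\ge2d+2$ and $t=n\tau^2\le\delta^2$, substitution gives
\[
nR(\tau)\asymp\frac{1+t}J+\frac{1+t}{\delta^2},\qquad
nR_d(\tau)\asymp nR(\tau)+\min\Big\{1,\frac{J(1+t)}{n\delta^4}\Big\}.
\]
Take $J=n^3$, $\delta^2=n^{3/2}$ and $\tau=1$. The oracle risk is of order $n^{-3/2}$, but without knowledge of $u$ nothing beats $n^{-1}$.

Take instead $J=n^2$ and $\delta^2=n$. Risks of order $n^{-2}$ at $\tau=0$ and $n^{-1}$ at $\tau^2=\log n$ are each attainable. By \eqref{eq:indep}, an estimator that attains the first has risk of order at least $(\log n)/n$ at the second.
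\end{example}

\begin{example}[Calibration functionals]\label{ex:calibration}
\citet{GR} suggest handling uncentered biases with functionals whose true effect is known to be zero, and leave the analysis open. Suppose that $J_1$ substantive and $J_0$ calibration functionals share an unknown mean bias $\theta_2$. This is \eqref{eq:model} with rows of $M$ equal to $(1,1)$ and $(0,1)$, respectively, and $\|\bar w\|^2=1/J_0+1/J_1$. Theorems~\ref{thm:upper}(i), \ref{thm:lower} and \ref{thm:main} give the optimal risk, which settles the estimation part of their question. In particular, with $\max_j\Omega_{jj}$ bounded, $\widehat\psi_{0,\tau_0}$ is consistent whenever $n,J_0,J_1\to\infty$.
\end{example}

\section{Discussion}

Under centered heterogeneity the dependence among estimators can improve the rate of convergence, and \eqref{eq:Rd} says how much of that improvement one sample can deliver. Heterogeneity enters twice. It penalizes large weights, as it does for the oracle. It also acts on the estimation error in the weights, which is why the effective dimension is computed from $\gamma_k(\gamma_k+\tau^2)$. Not knowing $\tau$ then inflates the sampling covariance by the factor $z$ in \eqref{eq:Psi}.

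The results have limits. The estimator needs influence values at the level of observations and a bound on $\kappa$. Its constants were chosen to keep the proofs short and are far too conservative for moderate samples, and we report no simulations. Prior knowledge of the directions $e_k$ can beat the lower bounds. For biases independent of the sample and $J\gg n$, we have not closed the logarithmic gap between \eqref{eq:indep} and Theorem~\ref{thm:main}(i). Confidence and prediction intervals are not treated here.

\appendix
\bigskip
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs of main results}\label{app:proofs}

Let $\mathcal G$ be the range of $\Gamma$. For a given $\tau\ge0$, let $\Lambda=\Gamma+\tau^2I$, viewed as a positive definite operator on $\mathcal G$, and let $q=\Lambda^{-1/2}\beta$. Completing the square gives
\begin{equation}\label{eq:square}
V(\bar w-u)+\tau^2\|\bar w-u\|^2=R(\tau)+\|q-\Lambda^{1/2}u\|^2,\qquad u\in\mathcal G.
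\end{equation}
Contrasts orthogonal to $\mathcal G$ are annihilated by $\Sigma$. So the oracle weight vector is $w^\tau=\bar w-\Lambda^{-1}\beta$, and it satisfies $Q(\Sigma+\tau^2I)w^\tau=0$.

\subsection{Upper bounds}

The three steps below are common to Theorems~\ref{thm:upper} and \ref{thm:main}(i). Fix $0<d\le m/(512\kappa)$, which allows $d=cn$. Let $r_0=r+\tau_0^2\|\bar w\|^2$, and let $\mathcal F$ be generated by $D_1,\dots,D_{4N}$.

The $H_l$ are i.i.d.\ with covariance $\Omega$, and they satisfy (B2) because $(\kappa+3)/2\le\kappa$. Since $n\le9N$, for each fixed $w$,
\begin{equation}\label{eq:smom}
Es(w)^2\le36V(w),\qquad Es(w)^4\le36^2\kappa V(w)^2.
\end{equation}
These bounds hold conditionally when $w$ is a function of $H_1,\dots,H_m$.

\medskip\noindent\emph{Step 1: two events.} Fix $t\ge0$, and form $\Lambda$, $q$ and $\mu=\mu_d(t)$ with $t$ in place of $\tau$. The vectors $\xi_l=n^{-1/2}\Lambda^{1/2}QH_l$, $l\le m$, have covariance $A=\Lambda\Gamma$ on $\mathcal G$, with eigenvalues $a_k$. Let $\widehat A=m^{-1}\sum_l\xi_l\xi_l\T$. By Lemma~\ref{lem:iso}, the event $\mathcal E_1=\{A\preceq4(\widehat A+\mu I)\}$ has probability at least $1-e^{-m/(8\kappa^2)}$.

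Let $\Pi$ project $\mathcal G$ onto the kernel of $\widehat A$. On $\mathcal E_1$ we have $\Pi=0$ if $\mu=0$, and otherwise
\[
\Pi\preceq\mu(\widehat A+\mu I)^{-1}\preceq5\mu(A+\mu I)^{-1}.
\]
Let $w^\circ$ minimize $V(w)+t^2\|w\|^2$ over $\widehat\W$. It is a function of $H_1,\dots,H_m$, and by \eqref{eq:square},
\begin{equation}\label{eq:approx}
V(w^\circ)+t^2\|w^\circ\|^2=R(t)+\|\Pi q\|^2\le5R_d(t)\qquad\text{on }\mathcal E_1.
\end{equation}

Next condition on $H_1,\dots,H_m$. The linear span of $\widehat\W$ has dimension at most $m+1\le N/(512\kappa)$. Apply Lemma~\ref{lem:iso} with $\mu=0$ to the projections of $H_{N+1},\dots,H_{2N}$ on this span. It shows that
\[
\mathcal E_2=\{w\T\Omega w\le Ns(w)^2\text{ for all }w\in\widehat\W\}
\]
has probability at least $1-e^{-N/(8\kappa^2)}$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$, an event in $\mathcal F$.

\medskip\noindent\emph{Step 2: the error on $\mathcal E$.} Write $T_j=\psi^*+w_j\T\varepsilon+\eta_j$, where $\eta_j$ is the median of means of the $w_j\T D_i$, $4N<i\le5N$. Projecting a point $x$ on an interval $I$ gives a point within $\max\{|x-\psi^*|,\operatorname{dist}(\psi^*,I)\}$ of $\psi^*$. Every point of $I_j$ is within $2\lambda_j+\operatorname{dist}(\psi^*,I_j)$ of $\psi^*$. Hence, for each $j\in\mathcal J$,
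\begin{equation}\label{eq:path}
|\widehat\psi_{r,\tau_0}-\psi^*|\le2\lambda_j+\max_{i\in\mathcal J,\,i\ge j}\big\{|w_i\T\varepsilon|+(|\eta_i|-\lambda_i)_+\big\}.
\end{equation}

Given $w\in\widehat\W$, let $j(w)$ be the first $j\ge0$ with $s(w)\le2^j\rho$. Take for $j$ the largest element of $\mathcal J$ not exceeding $\min\{j(w),j_*\}$. The selection rule gives $\|w_j\|\le2\|w\|$. The selected norms at least halve at each step except possibly the last, so by (B1),
\[
\sum_{i\in\mathcal J,\,i\ge j}E\{(w_i\T\varepsilon)^2\mid\mathcal F\}\le\tfrac73\tau^2\|w_j\|^2\le10\tau^2\|w\|^2.
\]
Since $j\le j(w)$, we also have $\lambda_j^2\le C\{\rho^2+s(w)^2L(s(w)^2/\rho^2)\}$. On $\mathcal E_2$, Lemma~\ref{lem:mom} applies with $\sigma=2^i\rho$. Using $4^{j_*}\rho^2\le\rho^2+4s(\bar w)^2$, it gives
\[
\sum_{i\in\mathcal J}E\{(|\eta_i|-\lambda_i)_+^2\mid\mathcal F\}\le43\sum_{i\le j_*}4^i\rho^2(2^{-3i-4}+2^{-N})\le C\{\rho^2+2^{-N}s(\bar w)^2\}.
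\]
Square \eqref{eq:path} and bound the maximum by a sum. On $\mathcal E$, the conditional mean squared error given $\mathcal F$ is then at most $C\{U+2^{-N}s(\bar w)^2\}$, where
\[
U=\rho^2+\inf_{w\in\widehat\W}\big\{s(w)^2L(s(w)^2/\rho^2)+\tau^2\|w\|^2\big\}.
\]

\medskip\noindent\emph{Step 3: the error off $\mathcal E$.} The estimator always lies in $I_{j_*}$, so
\begin{equation}\label{eq:last}
|\widehat\psi_{r,\tau_0}-\psi^*|\le|\bar w\T\varepsilon|+|\eta_{j_*}|+\lambda_{j_*}.
\end{equation}
If $j_*\ge1$, then $2^{j_*}\rho\le2s(\bar w)$. If $j_*=0$, then $B_{j_*}=4$ and $\rho^2\le r_0+s(\bar w)^2$. Together with Lemma~\ref{lem:mom} for $\sigma^2=9\bar v$, this gives
\begin{equation}\label{eq:crude}
E\{(|\eta_{j_*}|+\lambda_{j_*})^2\mid\mathcal F\}\le C\big[r_0+B_{j_*}\{\bar v+s(\bar w)^2\}\big].
\end{equation}
Now $B_{j_*}\le N$, and $\Pr(\mathcal E^c)$ is exponentially small in $n$. By \eqref{eq:smom} and the Cauchy--Schwarz inequality, $E\{s(\bar w)^2;\mathcal E^c\}\le C\bar v\Pr(\mathcal E^c)^{1/2}$. Combining this with Step 2,
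\begin{equation}\label{eq:master}
E(\widehat\psi_{r,\tau_0}-\psi^*)^2\le C\big\{E(U;\mathcal E_1)+r_0+\tau^2\|\bar w\|^2+e^{-cn}\bar v\big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Take $t=\tau$, and let $\widehat R=\min_{w\in\widehat\W}\{s(w)^2+\tau^2\|w\|^2\}$. Then $\rho^2\le\widehat R\le(\tau/\tau_0)^2\rho^2$. Evaluating $U$ at the minimizer gives $U\le CL(\tau/\tau_0)\widehat R$. Evaluating $\widehat R$ at $w^\circ$, and using \eqref{eq:smom} and \eqref{eq:approx}, gives $E(\widehat R;\mathcal E_1)\le180R_d(\tau)$. Finally $r_0\le\tau^2\|\bar w\|^2\le R_d(\tau)$, so \eqref{eq:master} gives the claim.

(ii) Inequalities \eqref{eq:last} and \eqref{eq:crude} use only finite variances. By (C2), $(\bar w\T\varepsilon)^2=O_p(\tau^2/J)$. By Markov's inequality, $s(\bar w)^2=O_p(\bar v)$. Since $\rho^2\ge r_0$, we have $B_{j_*}\le CL\{s(\bar w)^2/r_0\}=O_p\{L(\bar v/r_0)\}$. Substituting these bounds proves the claim.
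\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $z=L\{R_d(\tau)/r\}$ and take $t=\tau/\sqrt z$. Write $V=V(w^\circ)$ and $s=s(w^\circ)$. We have $r\le\rho^2\le r+s^2$, so
\[
U\le r+2s^2L(s^2/r)+\tau^2\|w^\circ\|^2.
\]
If $V=0$, then $s=0$ almost surely. Otherwise $L(s^2/r)\le L(V/r)+s^2/V$. In both cases \eqref{eq:smom} gives
\[
E\{s^2L(s^2/r)\mid H_1,\dots,H_m\}\le CVL(V/r).
\]
On $\mathcal E_1$, \eqref{eq:approx} gives $V\le5R_d(t)\le5R_d(\tau)$, so $L(V/r)\le Cz$. It also gives $\tau^2\|w^\circ\|^2\le5zR_d(t)$. Thus $E(U;\mathcal E_1)\le r+CzR_d(t)$. Since $\tau^2\|\bar w\|^2\le zR_d(t)$, the claim follows from \eqref{eq:master}.
\end{proof}

\subsection{Lower bounds}

From now on $D_i\sim N(0,\Omega)$. For an estimator $T$, define
\[
\bar T(Z_1,\dots,Z_n)=\int_{\mathcal O}T(OZ_1,\dots,OZ_n)\,dO,
\]
where $dO$ is Haar probability measure. Set $\bar T=0$ where the integral does not converge absolutely. Then $\bar T$ is invariant under $\mathcal O$. By Jensen's inequality, its squared error is at most the average squared error of $T$ on the rotated data.

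The data are in linear bijection with $(y,h)$, where $y=\bar Z$ and $h=(h_1,\dots,h_{n-1})$ consists of the Helmert contrasts across observations, divided by $\sqrt n$. The vectors $\bar D,h_1,\dots,h_{n-1}$ are i.i.d.\ $N(0,\Sigma)$. The elements of $\mathcal O$ that fix every $h_l$ act transitively on each sphere in the space of contrasts orthogonal to the $Qh_l$. Therefore
\begin{equation}\label{eq:invariant}
\bar T\text{ is a function of }(I-Q)y\text{ and of }S=\big(h,\ (h_l\T Qy)_{l<n},\ \|Qy\|^2\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The law of $\varepsilon$ is rotation invariant, so it suffices to bound $\sup_\theta E(\bar T-\theta_1)^2$ at $O=I$. Write $y=M\theta+\zeta$, with $\zeta\sim N(0,\Sigma+\tau^2I)$.

\emph{Removing $\theta$.} Let $M^+=(M\T M)^{-1}M\T$, whose first row is $\bar w\T$. By \eqref{eq:invariant}, $\bar T=F(M^+y,S)$ for some $F$, and $S$ is a function of $(\zeta,h)$ alone. Let $W=\bar w\T\zeta$ and $\mathcal A=\{\|M^+\zeta\|_\infty\le K'\}$. Average the risk over $\theta\in[-K,K]^p$, with $K>K'$, and substitute $u=\theta+M^+\zeta$. Keeping only $u\in[-K+K',K-K']^p$ and the event $\mathcal A$, we find that the average is at least
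\[
(1-K'/K)^p\inf_fE[\{W-f(S)\}^2;\mathcal A].
\]
The infimum equals $E(W^2;\mathcal A)-E\{E(W1_{\mathcal A}\mid S)^2/\Pr(\mathcal A\mid S)\}$, and the last integrand is dominated by $E(W^2\mid S)$. Letting $K\to\infty$ and then $K'\to\infty$ shows that the maximal risk is at least $E\operatorname{Var}(W\mid S)$.

\emph{Removing the norm.} Let $x$ be $\Lambda^{-1/2}$ times the projection of $\zeta$ on $\mathcal G$, so that $x$ is standard normal on $\mathcal G$. Then $W=(w^\tau)\T\zeta+q\T x$. The first term has variance $R(\tau)$ and is independent of $(Q\zeta,h)$. The component of $Q\zeta$ orthogonal to $\mathcal G$ is independent of $(x,h)$, and revealing it can only lower the expected conditional variance. Given this component and $h$, the statistic $S$ consists of $x\T\Lambda x$ and the inner products of $x$ with the vectors $\Lambda^{1/2}Qh_l$. Lemma~\ref{lem:norm}, applied conditionally, gives
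\begin{equation}\label{eq:bayes}
E\operatorname{Var}(W\mid S)\ge R(\tau)+\tfrac1{18}E\|\Pi^+q\|^2.
\end{equation}
Here $\Pi^+$ projects $\mathcal G$ onto the orthogonal complement of the $n+2$ vectors $\Lambda^{1/2}Qh_l$, $l<n$, and $\Lambda x_1,\Lambda x_2,\Lambda x_3$, where the $x_i$ are independent copies of $x$.

\emph{The expected projection.} Let $\mu=\mu_{2n+9}(\tau)$. If $\mu=0$, then \eqref{eq:bayes} finishes the proof. Otherwise $\sum_k\min(1,a_k/\mu)=2n+9$. Arrange the $n+2$ vectors as the columns of a matrix, in the basis $(e_k)$. Its rows are independent, and row $k$ is $\sqrt{a_k}\,\chi_k$, where
\[
\chi_k=(g_k,t_kg_k'),\qquad (g_k,g_k')\sim N(0,I_{n-1})\otimes N(0,I_3),\qquad t_k^2=1+\tau^2/\gamma_k.
\]
Changing the sign of a row preserves the law of the matrix, so $E\Pi^+$ is diagonal. Let $S_k=\sum_{l\ne k}a_l\chi_l\chi_l\T$, which is almost surely invertible. The Sherman--Morrison formula gives
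\[
\Pi^+_{kk}=(1+a_k\chi_k\T S_k^{-1}\chi_k)^{-1}.
\]

Choose $0\le\omega_l\le\min(1,a_l/\mu)$, for $l\ne k$, with sum $2n+8$. A vector with entries in $[0,1]$ and integer sum is a convex combination of indicator vectors with the same sum. By operator convexity of the inverse, $\mu S_k^{-1}$ is therefore dominated by a fixed convex combination of matrices $(\sum_{l\in\mathcal I}\chi_l\chi_l\T)^{-1}$ with $|\mathcal I|=2n+8$ and $k\notin\mathcal I$.

For such an $\mathcal I$, write the matrix with rows $\chi_l$ as $[G,\Theta G']$. Here $G$ and $G'$ are independent standard Gaussian matrices, and $\Theta=\operatorname{diag}(t_l)\succeq I$. Let $P_X^\perp$ denote the projection off the columns of $X$. The diagonal blocks of the inverse Gram matrix are
\[
(G\T P^\perp_{\Theta G'}G)^{-1}\qquad\text{and}\qquad\big((G')\T\Theta P_G^\perp\Theta G'\big)^{-1}.
\]
The inverse of a standard Wishart matrix of dimension $i$ with $f>i+1$ degrees of freedom has expected trace $i/(f-i-1)$. The first block is of this form with $(i,f)=(n-1,2n+5)$. The matrix $\Theta P_G^\perp\Theta$ has $n+9$ nonzero eigenvalues, all at least one. So the second block is dominated by such an inverse with $(i,f)=(3,n+9)$.

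If $\gamma_k\ge\tau^2$, then $t_k^2\le2$, and hence
\[
\mu\,E\chi_k\T S_k^{-1}\chi_k\le\frac{n-1}{n+5}+2\cdot\frac3{n+5}=1.
\]
By Jensen's inequality, $E\Pi^+_{kk}\ge\mu/(a_k+\mu)$ for these $k$. The remaining indices satisfy
\[
\sum_{\gamma_k<\tau^2}q_k^2\le2\tau^2\|\Lambda^{-1}\beta\|^2\le2\tau^2\|w^\tau\|^2\le2R(\tau).
\]
Thus $R_{2n+9}(\tau)\le3R(\tau)+E\|\Pi^+q\|^2$, and \eqref{eq:bayes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and of \eqref{eq:indep}]
Put $z=L\{R_{50n}(\tau)/r\}$, $t=\tau/\sqrt z$ and $\mathsf m=r+\Risk(T,\tau)$. By Theorem~\ref{thm:lower},
\begin{equation}\label{eq:zr}
zr\le re^{z-1}=\max\{r,R_{50n}(\tau)\}\le18\,\mathsf m.
\end{equation}
For a vector $u$, write $D+u$ for the data $(D_i+u)_{i\le n}$.

\emph{Step 1: centered biases can imitate a given vector.} Let $b=b(D)$ be measurable with $\|b\|\le\tau$. Given $D$, draw the $\varepsilon_j$ independently as follows. If $b_j=0$, set $\varepsilon_j=0$. Otherwise set
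\[
\varepsilon_j=b_j\ \text{ with probability }\frac{\tau^2}{\tau^2+b_j^2},\qquad
\varepsilon_j=-\frac{\tau^2}{b_j}\ \text{ with probability }\frac{b_j^2}{\tau^2+b_j^2}.
\]
This law has mean zero and variance $\tau^2$, so (B1) holds. Moreover $\Pr(\varepsilon=b\mid D)\ge e^{-1}$, because $\prod_j(1+b_j^2/\tau^2)\le e$ when $\tau>0$. The same construction applies to the noise $OD$ and the vector $Ob$, for each $O\in\mathcal O$. Averaging over $O$ gives
\begin{equation}\label{eq:embed}
E\{\bar T(D+M\theta+b)-\theta_1\}^2\le e\,\Risk(T,\tau),\qquad E\bar T(D)^2\le r.
\end{equation}

\emph{Step 2: a constrained risk bound.} Suppose that $v$ and $\theta$ are fixed, with $V(v)\le z$. Suppose also that $\|b(D)\|\le\tau$ and
\begin{equation}\label{eq:match}
\Pr\{\bar T(D+M\theta+b)=\bar T(D+\Sigma v)\}\ge\tfrac12.
\end{equation}
We claim that $\theta_1^2\le C\mathsf m$. If $\theta_1^2\le64re^z$, this follows from \eqref{eq:zr}. Otherwise, note that the likelihood ratio of $D+\Sigma v$ with respect to $D$ has second moment $e^{V(v)}\le e^z$. By the Cauchy--Schwarz and Markov inequalities,
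\[
\Pr\{|\bar T(D+\Sigma v)|\ge|\theta_1|/2\}\le(4re^z/\theta_1^2)^{1/2}\le\tfrac14.
\]
So $|\bar T(D+M\theta+b)-\theta_1|\ge|\theta_1|/2$ with probability at least $1/4$. Then \eqref{eq:embed} gives $\theta_1^2\le16e\,\Risk(T,\tau)$, which proves the claim.

\emph{Step 3: a fixed bias.} Suppose that $R(t)>0$, and let $w=w^t$. Since $Q(\Sigma+t^2I)w=0$, we can write $(\Sigma+t^2I)w=M\theta^\circ$. Multiplying by $w\T$ shows that $\theta_1^\circ=R(t)$. With $\alpha^2=z/R(t)$, take
\[
v=\alpha w,\qquad\theta=\alpha\theta^\circ,\qquad b=-\alpha t^2w.
\]
Then $\Sigma v=M\theta+b$, $V(v)\le z$ and $\|b\|^2\le\alpha^2t^2R(t)=\tau^2$. Step 2 gives
\begin{equation}\label{eq:partA}
zR(t)\le C\mathsf m,
\end{equation}
which is trivial if $R(t)=0$. Here $b$ is constant, so only biases independent of $D$ have been used so far. With \eqref{eq:zr}, this proves \eqref{eq:indep}. It also proves the theorem when $\rank\Gamma\le50n$, so assume now that $\rank\Gamma>50n$.

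\emph{Step 4: reduction to one term.} Define $\nu>0$ by $\sum_k\min(1,\gamma_k/\nu)=25n$, and let
\[
\Phi(\mu)=\sum_k\frac{\beta_k^2}{\gamma_k}\,\frac{\mu}{\gamma_k^2+\mu}.
\]
This function is nondecreasing and concave, with $\Phi(0)=0$. It is at most $\bar v$ because $R(0)\ge0$. The inequality $\min(1,x+y)\le\min(1,x)+\min(1,y)$ gives $\mu_{50n}(t)\le\max\{\mu_{25n}(0),t^2\nu\}$. Theorem~\ref{thm:lower} at $\tau=0$ gives $\Phi\{\mu_{25n}(0)\}\le R_{25n}(0)\le18r$. Hence, by \eqref{eq:Rd},
\[
\Psi_{50n}(\tau,r)\le zR(t)+z\Phi\{\mu_{50n}(t)\}\le zR(t)+18zr+z\Phi(t^2\nu).
\]
By \eqref{eq:zr} and \eqref{eq:partA}, it remains to show that $z\Phi(t^2\nu)\le C\mathsf m$. If $z>4n$, then
\[
\tfrac34z\bar v\le\bar ve^{3z/4-1}\le\bar ve^{-n}e^{z-1}\le re^{z-1}\le18\,\mathsf m,
\]
which suffices. So let $z\le4n$. Put $\lambda^2=t^2\nu/49$ and $\phi=\Phi(\lambda^2)\ge\Phi(t^2\nu)/49$. We may assume that $\phi>0$.

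\emph{Step 5: a shift hidden by a rotation.} Take
\[
v=\sqrt{\frac z\phi}\sum_k\frac{\beta_k}{\gamma_k}\,\frac{\lambda^2}{\gamma_k^2+\lambda^2}\,e_k,\qquad
\theta=M^+\Sigma v,\qquad\Delta=Q\Sigma v=\Gamma v,
\]
so that $\Sigma v=M\theta+\Delta$ and $\theta_1=\beta\T v=\sqrt{z\phi}$. Comparing term by term with the sum that defines $\phi$,
\[
V(v)\le z,\qquad\|\Delta\|^2\le z\lambda/2,\qquad\Delta\T\Gamma\Delta\le z\lambda^2.
\]

Let $X$ be the matrix with the $n$ independent $N(0,\Gamma)$ rows $Q\bar D,Qh_1,\dots,Qh_{n-1}$. By Markov's inequality, $\|X\Delta\|^2\le4nz\lambda^2$ with probability at least $3/4$. Next, $XX\T=\sum_k\gamma_kg_kg_k\T$ with independent $g_k\sim N(0,I_n)$. As in the proof of Theorem~\ref{thm:lower}, $XX\T/\nu$ dominates a convex combination of standard Wishart matrices of dimension $n$ with $25n$ degrees of freedom.

The smallest singular value of an $f\times n$ standard Gaussian matrix is below $\sqrt f-\sqrt n-x$ with probability at most $e^{-x^2/2}$ \citep[Theorem~II.13]{DS}. So each of these Wishart matrices has smallest eigenvalue below $2n$ with probability at most $e^{-3n}$. The function $\{2n-\lambda_{\min}(\cdot)\}_+$ is convex and at most $2n$ on positive semidefinite matrices. Markov's inequality therefore gives $\Pr\{\lambda_{\min}(XX\T)<n\nu\}\le2e^{-3n}\le1/4$.

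Thus, on an event of probability at least $1/2$, we have $\lambda_{\min}(XX\T)\ge n\nu$, and the projection of $\Delta$ on the row space of $X$ has norm at most $\delta=2\lambda\sqrt{z/\nu}$. Off this event set $b=0$. On it, let the subscripts $\parallel$ and $\perp$ denote the components of a contrast along and orthogonal to $\spn(Qh_1,\dots,Qh_{n-1})$. With $\xi=(Q\bar D)_\perp$, set
\[
b=\Delta_\parallel+\big(\|\xi+\Delta_\perp\|-\|\xi\|\big)\frac{\xi}{\|\xi\|}.
\]
The vectors $Q\bar D+b$ and $Q\bar D+\Delta$ have the same parallel component and the same norm. So \eqref{eq:match} holds by \eqref{eq:invariant}.

It remains to check that $\|b\|\le\tau$. The vector $\xi$ is a combination of the rows of $X$ with one coefficient equal to one, so $\|\xi\|^2\ge n\nu$. Also $\|\Delta_\parallel\|\le\delta$ and $|\xi\T\Delta|\le\delta\|\xi\|$. Hence
\[
\|b\|\le\delta+\frac{2|\xi\T\Delta|+\|\Delta\|^2}{\|\xi\|}\le3\delta+\frac{z\lambda}{2\sqrt{n\nu}}\le7\lambda\sqrt{z/\nu}=\tau,
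\]
where the last inequality uses $z\le4n$. Step 2 now gives $z\phi\le C\mathsf m$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The proof of Theorem~\ref{thm:main}(i) uses only two facts about $\Sigma$: it is a multiple of $\Omega$, and it dominates the covariance of the sample mean. So the proof applies to $Kn$ observations while keeping $\Sigma=\Omega/n$ and the scaling $n^{-1/2}$ of the $\xi_l$. For $K$ with $cK\ge50$ it allows $d=50n$, and it gives the bound $C\{r+\Psi_{50n}(\tau,r)+e^{-n}\bar v\}$. Now apply Theorem~\ref{thm:main}(ii) and the inequality $\Risk(T,0)\le\Risk(T,\tau)$.
\end{proof}

\section{Auxiliary inequalities}\label{app:lemmas}

The first lemma is a regularized form of known lower tail bounds for sample covariance matrices \citep{KM,Oliveira}. The second is a standard median of means calculation. We include both proofs to fix the constants.

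\begin{lemma}[Lower isometry]\label{lem:iso}
Let $\xi_1,\dots,\xi_N$ be i.i.d.\ vectors with $A=E\xi_1\xi_1\T$ and $E(u\T\xi_1)^4\le\kappa(u\T Au)^2$ for all $u$. Let $a_k$ be the positive eigenvalues of $A$. Let $\mu\ge0$ satisfy $\sum_k\min(1,a_k/\mu)\le N/(512\kappa)$, where the sum is read as $\rank A$ if $\mu=0$. Then, with probability at least $1-e^{-N/(8\kappa^2)}$,
\[
A\preceq4\Big(\frac1N\sum_l\xi_l\xi_l\T+\mu I\Big).
\]
\end{lemma}

\begin{proof}
Work on the range of $A$. It suffices to consider $u$ with $u\T Au=1$ and $\mu\|u\|^2\le1$, for which $u\T(A+\mu I)u\le2$. The function $\varphi(x)=\min(x^2,\kappa)$ is $2\sqrt\kappa$-Lipschitz and is at least $x^2-x^4/(4\kappa)$. Hence $E\varphi(u\T\xi_1)\ge3/4$.

Let $Y$ be the supremum over these $u$ of $E\varphi(u\T\xi_1)-N^{-1}\sum_l\varphi(u\T\xi_l)$. By symmetrization and contraction \citep[Chapter~11]{BLM}, with independent random signs $\epsilon_l$,
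\[
EY\le4\sqrt\kappa\,E\sup_u\frac1N\sum_l\epsilon_lu\T\xi_l\le4\sqrt\kappa\Big[\frac{2\tr\{A(A+\mu I)^{-1}\}}N\Big]^{1/2}\le\frac14.
\]
Changing one $\xi_l$ changes $Y$ by at most $\kappa/N$. The bounded differences inequality gives $Y\le1/2$ with the stated probability. In that case $N^{-1}\sum_l(u\T\xi_l)^2\ge1/4$ for all these $u$.
\end{proof}

\begin{lemma}[Median of means]\label{lem:mom}
Let $4\le B\le N$. Let $\eta$ be the median of $B$ block means, each formed from $\lfloor N/B\rfloor$ i.i.d.\ centered variables of variance at most $N\sigma^2$. With $\lambda^2=32B\sigma^2$, we have $E(|\eta|-\lambda)_+^2\le43\cdot2^{-B}\sigma^2$. In particular, $E\eta^2\le CB\sigma^2$.
\end{lemma}

\begin{proof}
Each block mean has variance at most $2B\sigma^2$. If $|\eta|>x$, then at least $B/2$ block means exceed $x$ in absolute value. Chebyshev's inequality and a union bound give $\Pr(|\eta|>x)\le2^B(2B\sigma^2/x^2)^{B/2}=2^{-B}(\lambda/x)^B$. Multiplying by $2(x-\lambda)$ and integrating over $x>\lambda$ gives $2^{1-B}\lambda^2/\{(B-1)(B-2)\}\le43\cdot2^{-B}\sigma^2$.
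\end{proof}

The last lemma says that observing a quadratic form is worth, up to a constant, no more than observing three random linear forms.

\begin{lemma}[Information in a quadratic form]\label{lem:norm}
Let $x,x_1,x_2,x_3$ be independent standard normal vectors. Let $\Lambda$ be positive definite, $\Pi$ an orthogonal projection, and $q$ a fixed vector. Let $\Pi^+$ project onto the vectors in the range of $\Pi$ that are orthogonal to $\Lambda x_1,\Lambda x_2,\Lambda x_3$. Then, for every measurable $f$,
\[
E\big\{q\T x-f\big((I-\Pi)x,\,x\T\Lambda x\big)\big\}^2\ge\tfrac1{18}E\|\Pi^+q\|^2.
\]
\end{lemma}

\begin{proof}
We may assume that $\Pi q\ne0$. By density in $L^2$, we may also assume that $f$ is smooth with compact support. Put
\[
u=\frac{\Pi q}{\|\Pi q\|},\qquad\ell=u\T\Lambda x,\qquad g=(\Pi-uu\T)\Lambda x,\qquad a=E\ell^2>0,\qquad b=E\|g\|^2.
\]
Consider the vector field $v(x)=\|g\|^2u-\ell g$. It lies in the range of $\Pi$, and it is orthogonal to $\Lambda x$ because $g\T\Lambda x=\|g\|^2$. It is therefore orthogonal to the gradient of $x\mapsto f((I-\Pi)x,x\T\Lambda x)$. Also $q\T v=\|\Pi q\|\,\|g\|^2$.

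Let $\delta=x\T v-\operatorname{div}v$. Gaussian integration by parts \citep[Section~1.3]{Nualart} gives $E(F\delta)=E(v\T\nabla F)$ for smooth $F$ with polynomially bounded gradient, and
\[
E\delta^2=E\|v\|^2+E\tr\{(\nabla v)^2\}\le E\|v\|^2+\sum_iE\|\nabla v_i\|^2.
\]
The first identity gives $E\{(q\T x-f)\delta\}=\|\Pi q\|\,b$. Each $v_i$ is a quadratic form, so $E\|\nabla v_i\|^2=2\operatorname{Var}(v_i)\le2Ev_i^2$. Hence
\[
E\delta^2\le3E\|v\|^2=3E(\|g\|^4+\ell^2\|g\|^2)\le9b(a+b).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
E(q\T x-f)^2\ge\frac{\|\Pi q\|^2}9\,\frac b{a+b}.
\end{equation}

Now let $(\ell_i,g_i)$ be the values of $(\ell,g)$ at $x_i$. The projection $\Pi^+$ annihilates $\Pi\Lambda x_i=\ell_iu+g_i$, so
\[
\|\Pi^+u\|\le\Big\|\sum_i\ell_ig_i\Big\|\Big/\sum_i\ell_i^2.
\]
Write $g_i=\ell_ik+g_i'$, with $k$ fixed and $g_i'$ centered and independent of $\ell_i$. Since $E(1/\chi_3^2)=1$, the right side has second moment $\|k\|^2+E\|g_1'\|^2/a=b/a$. Therefore
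\[
E\|\Pi^+q\|^2\le\|\Pi q\|^2\min(1,b/a)\le2\|\Pi q\|^2\frac b{a+b}.
\]
Combining this with \eqref{eq:CS} proves the lemma.
\end{proof}

\end{document}
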